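# Quantum Regularized Least Squares with Unmatched Block-Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-encoding specifies one block of a unitary and leaves the other blocks arbitrary. Fast quantum algorithms for regularized least squares nevertheless rely on those other blocks, since they alternate the unitary with its exact inverse. We ask what regression costs when the calls are *unmatched*: each is a block-encoding of the required matrix or of its transpose, and nothing else is promised. For ordinary least squares and ridge regression, we determine the query complexity up to factors polynomial in the condition number $\kappa$ and in $\log(1/\delta)$, where $\delta$ is the accuracy. With normalized block-encodings, ridge regression has a threshold at $\lambda=1$. At or above it, $\mathrm{polylog}(1/\delta)$ calls suffice. Below it, the cost is $\delta^{-\gamma+o(1)}$ with $\gamma=\pi/(2\arctan\sqrt\lambda)-2$. For general $\ell_2$-regularization the cost is exponential in $\kappa$, even at constant accuracy, and we find the leading constant of the exponent.

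The lower bounds come from a polynomial method in which the number of calls bounds the sum of the squared *coefficients* of a polynomial. The method also strengthens the known $\Omega(\kappa\log(1/\delta))$ lower bound for block-encoded linear systems. Unless an algorithm makes exponentially many forward calls, it must make that many calls to the inverse alone.

## 1 Introduction

Linear regression fits a vector of parameters to a data matrix $A$ and a response vector $b$. When the data determine the fit poorly, one adds a penalty and minimizes $\|Ax-b\|^2+\lambda\|Lx\|^2$. The minimizer is

$$x=(A^TA+\lambda L^TL)^{-1}A^Tb. \tag{1}$$

Taking $L=I$ gives ridge regression, and taking $\lambda=0$ gives ordinary least squares.

Chakraborty, Morolia and Peduri [CMP23] prepare the state $|x\rangle=x/\|x\|$ with $\widetilde O(\kappa\log(1/\delta))$ calls to block-encodings of $A$ and $L$. Here $\kappa$ is a condition number that regularization can reduce. A central theme of their work is robustness: they calculate how much error the encoded block can tolerate.

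In this paper, we study robustness with respect to the *rest* of the unitary. The analysis in [CMP23] allows an imperfect block-encoding $U_A$, but implements $A^T$ by the exact inverse $U_A^\dagger$. Formula (1) refers only to $A$, $L$ and their transposes. Would an arbitrary block-encoding of the transpose do as well? If not, how much regularization compensates for the loss?

**Organization of the paper:** The rest of Section 1 describes the question, earlier work and our results. Section 2 fixes the notation and the input model. Section 3 develops the primitives for the upper and lower bounds, and Section 4 applies them to regression. Section 5 lists open problems. A contour integral is deferred to Appendix A.

### 1.1 Regression with unmatched block-encodings

A call to $U_A$ applies $A$ on one branch and moves the remaining amplitude to a branch flagged as garbage. A later call to $U_A^\dagger$ can bring this amplitude back coherently. Quantum singular value transformation (QSVT) and amplitude amplification both use this mechanism.

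An unrelated block-encoding of $A^T$ need not bring it back. This is the situation when a forward map and its adjoint are realized by separate devices. It also arises when the garbage branch acquires unknown phases that drift between calls. In both cases, every call can be an *exact* block-encoding.

We call such access *unmatched*. It is a black-box model. An explicit circuit that can be run backwards, as in the sparse access and quantum data structure models, gives more than unmatched access.

### 1.2 Prior work

With inverses, QSVT implements a bounded polynomial at a cost proportional to its degree [GSLW19], and approximate degree also gives lower bounds for matrix functions [MS24]. Linear systems can be solved with $O(\kappa\log(1/\delta))$ calls [CAS+22], which is optimal (see [BHK26] and the references there). Recent algorithms also optimize the dependence on sparsity [BHK26] and state preparation [GJL26], or replace $\kappa$ by instance-dependent quantities [DLS26]. All of these work in models that supply inverses. The corresponding lower bounds count forward and inverse calls together.

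The closest earlier work is that of Tang and Wright [TW25]. They show that amplitude amplification and estimation lose their quadratic speedups without inverses. We borrow from them the use of random phases whose powers forward calls can only increase. Their separation is quadratic, so it leaves open whether regression retains a polynomial cost.

Exponential separations involving time reversal are known for other tasks [CSM23], and inverting an unknown unitary has a cost polynomial in its dimension [OYM24]. The latter is an immediate obstacle to regression if $A^T$ is unavailable. Our model supplies $A^T$, and our hard matrices are real and diagonal.

Several other ingredients are standard. We use linear combinations of unitaries [CW12], the hybrid argument [BBBV97] and the outline of the polynomial method [BBC+01]. One estimate is in the spirit of Regev and Schiff's analysis of faulty oracles [RS08]. Our extremal function and interpolation formula adapt classical constructions for functions of exponential type [Boa54]. A comparable threshold, also obtained by complex analysis, occurs in classical population recovery [PSW17].

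### 1.3 Our contributions

Suppose that the non-zero singular values of $A$ lie in $[s,1]$, where $s\le 1/2$. For $0\le\lambda<1$, define

$$\omega=\arctan\sqrt{\frac{s^2+\lambda}{1+\lambda s^2}},\qquad \gamma(s,\lambda)=\frac{\pi}{2\omega}-2,\qquad \Lambda=\frac{1+\sqrt{1-\delta^2}}{\delta}. \tag{2}$$

Our main result (Theorems 9 and 11) concerns $L=I$ and $b$ in the column space of $A$. The number of unmatched calls that is necessary and sufficient is

$$\Lambda^{\gamma(s,\lambda)},$$

up to factors polynomial in $1/s$, $1/(1-\lambda)$ and $\log(1/\delta)$. The bounds are uniform in the parameters. They therefore give both the exponential growth in the condition number at fixed accuracy and the power of $1/\delta$ at fixed conditioning. Table 1 lists the consequences.

| Problem | With inverses [CAS+22, CMP23] | Unmatched |
|---|---|---|
| Linear systems, $\kappa=1/s$ | $O(\kappa\log(1/\delta))$ | $\Lambda^{\pi/(2\arctan(1/\kappa))-2}$ |
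| Ridge, fixed $\lambda<1$ | $O(\log(1/\delta))$ | $(1/\delta)^{\pi/(2\arctan\sqrt\lambda)-2+o(1)}$ |
| Ridge, fixed $\lambda\ge1$ | $O(\log(1/\delta))$ | $O(\log^3(1/\delta))$ |
| General $L$, $\kappa=\kappa_L\sqrt{1+1/\lambda}$ | $\widetilde O(\kappa\log(1/\delta))$ | $\Lambda^{\pi\kappa/2-2+O(1/\kappa)}$ |

*Table 1: Calls to normalized block-encodings. Dependence on the solution norm and the quality of fit is suppressed. The first and last unmatched entries also omit polynomial factors.*

For example, ridge regression costs $\delta^{-1+o(1)}$ at $\lambda=1/3$ and $\delta^{-2+o(1)}$ at $\lambda=3-2\sqrt2$.

A small supply of exact inverses does not remove the obstruction. Theorem 14 shows that an algorithm making $T$ calls, of which $T_{\rm inv}$ are inverse calls, satisfies

$$T_{\rm inv}+\log(T+1)=\Omega(\kappa\log(1/\delta)).$$

Finally, Corollary 7 states the lower-bound method for an arbitrary matrix function.

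## 2 Preliminaries

### 2.1 Notation

**Norms.** Matrix norms are spectral norms and logarithms are natural. For a polynomial $p(z)=\sum_j p_jz^j$ with coefficients in a Hilbert space, let $\|p\|_1=\sum_j\|p_j\|$ and $\|p\|_2^2=\sum_j\|p_j\|^2$. By Parseval's identity, $\|p\|_2^2$ is the mean of $\|p(z)\|^2$ on the unit circle. We write $\|f\|_\mu$ for the $L^2(\mu)$ norm. The letters $c,C$ denote positive absolute constants.

**Accuracy.** Throughout, $\|b\|=1$ and $0<\delta\le1/2$. An algorithm has *accuracy $\delta$* if it reports success with probability at least $2/3$ and its output $\rho$, conditioned on success, satisfies $\langle x|\rho|x\rangle\ge1-\delta^2$. This includes pure outputs within distance $\delta$ of $|x\rangle$.

If $\Phi$ is a unit purification of such a $\rho$, there are a unit vector $e$ and a number $t\in[0,1]$ with

$$\big\||x\rangle\otimes e-t\Phi\big\|\le\delta. \tag{3}$$

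Indeed, take $te=(\langle x|\otimes I)\Phi$. Conversely, (3) with any scalar $t$ implies $\langle x|\rho|x\rangle\ge1-\delta^2$.

### 2.2 Quantum input model

We pad rectangular matrices with zeros. A unitary is an *$\varepsilon$-block-encoding* of $M$ if its block on the all-zero ancilla state is within $\varepsilon$ of $M$. We take all subnormalization factors to be one. For ridge regression with subnormalization $\alpha$, replace $A$ by $A/\alpha$ and $\lambda$ by $\lambda/\alpha^2$.

**Definition 1 (Unmatched access).** An algorithm has unmatched access to $M$ if it can request controlled applications of block-encodings of $M$ and of $M^T$. The unitaries answering different requests need not be related, and the algorithm must be correct for every choice of them. Unless stated otherwise, they have $\varepsilon=0$.

We count calls in the worst case. Our algorithms use only copies of $|b\rangle$. Our lower bounds hold when $b$ is known, all other gates are free, and one fixed unitary answers every request.

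Reference [CMP23] assumes that the normalized residual $\mathcal S=1-b^TAx$ is below $1/2$. This implies $\|x\|\ge1/2$. We state upper bounds more generally, in terms of a known $\beta\le\|x\|$.

### 2.3 A change of variables

Let $\mathrm{LS}(s,\lambda)$ denote the problem with $L=I$ and non-zero singular values in $[s,1]$, using the pseudoinverse if $\lambda=0$. Unless stated otherwise, $0\le s\le1/2$, $0\le\lambda<1$ and $s^2+\lambda>0$. Thus $0<\omega<\pi/4$.

The function $\tanh$ maps the strip $|\operatorname{Im}y|<\pi/4$ conformally onto the unit disc. Put

$$u(w)=\frac{w-s^2}{1-s^2w},\qquad W(y)=u^{-1}(\tanh^2y)=\frac{s^2+\tanh^2y}{1+s^2\tanh^2y}.$$

The disc automorphism $u$ maps $[s^2,1]$ onto $[0,1]$ and sends $-\lambda$ to $-\tan^2\omega$. Hence $W$ maps the real line onto $[s^2,1)$, and $W(\pm i\omega)=-\lambda$.

Set $K=(\log\Lambda)/\omega$. Then $K>5/3$, $K\ge1/\omega$, and

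$$K=\Theta\!\left(\frac{\log(1/\delta)}{\sqrt{s^2+\lambda}}\right),\qquad \delta=\operatorname{sech}(\omega K),\qquad \delta e^{\pi K/4}=\Theta(\Lambda^{\gamma/2}). \tag{4}$$

We also need

$$\operatorname{sech}(\omega(K+1))\le\delta(1-\omega/2),\qquad \operatorname{sech}(\omega(K-1))\ge\delta(1+2\omega/5). \tag{5}$$

The first inequality follows from $\cosh(\omega K+\omega)\ge(1+\omega\sqrt3/2)/\delta$. The second holds because the derivative of $\log\cosh$ on $[\omega K-\omega,\omega K]$ is at least $\tanh(\operatorname{arcosh}2-\pi/4)>2/5$.

## 3 Algorithmic and Lower-Bound Primitives

This section relates unmatched algorithms to polynomials with small coefficients, in both directions.

### 3.1 Applying polynomials with small coefficients

**Lemma 2 (Linear combination of powers).** *Let $p$ be a real polynomial of degree $D$. One copy of $|b\rangle$ and $2D+1$ unmatched calls with error $\varepsilon$ produce, on a flagged branch, the vector $\widetilde x/\|p\|_1$, where*

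$$\|\widetilde x-p(A^TA)A^Tb\|\le(2D+1)\varepsilon\|p\|_1.$$

*Proof.* Prepare $\sum_j\sqrt{|p_j|/\|p\|_1}\,|j\rangle$ in an index register, and call $A^T$ on $|b\rangle$. For $i=1,\dots,D$, call $A$ and then $A^T$, controlled on $j\ge i$. Use new ancillas for every call. Apply the sign of $p_j$ and undo the index preparation. Flag the branch on which the index and all ancillas are zero. Each term is a product of at most $2D+1$ contractions, so its errors add. ∎

**Lemma 3 (Resolvent polynomial).** *There is a real polynomial $p$ of degree $O(K^2)$, with $\|p\|_1=O(K^2\Lambda^{\gamma/2})$, such that*

$$|1-(w+\lambda)p(w)|\le\delta(1-\omega/4)\qquad\text{for all }w\in[s^2,1].$$

*Proof.* Put

$$\eta=\frac1{K+1},\qquad \omega'=\arctan\big((1-\eta)\tan\omega\big),\qquad \tau=\frac{\omega(K+1)}{\omega'}.$$

Concavity of $\arctan$ gives $\omega'\ge(1-\eta)\omega$, so $\tau\le K+3$.

The function $\cos(\tau\operatorname{artanh}\xi)$ is even, so it equals $\mathcal C(\xi^2)$ for a function $\mathcal C$ analytic in the unit disc. We have $|\mathcal C|\le1$ on $[0,1)$ and $|\mathcal C|\le\cosh(\pi\tau/4)$ throughout the disc. Moreover, $\mathcal C(-\tan^2\omega')=\cosh(\tau\omega')$. Define

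$$E(w)=\frac{\mathcal C\big((1-\eta)^2u(w)\big)}{\cosh(\tau\omega')}.$$

Then $E(-\lambda)=1$, and (5) gives $|E|\le\delta(1-\omega/2)$ on $[s^2,1]$.

Let $R=1+\eta/4$. The identity

$$|u(w)|^2-1=\frac{(|w|^2-1)(1-s^4)}{|1-s^2w|^2}$$

shows that $|u(w)|\le u(R)\le1+\eta$ for $|w|\le R$. Therefore $E$ is analytic on this closed disc. By (4), it is bounded there by $\delta\cosh(\pi(K+3)/4)=O(\Lambda^{\gamma/2})$.

It follows that $P(w)=(1-E(w))/(w+\lambda)$ is analytic on the same disc. On its boundary $|w+\lambda|\ge\eta/4$, so the $j$th Taylor coefficient of $P$ is $O(K\Lambda^{\gamma/2}R^{-j})$. The absolute values of these coefficients sum to $O(K^2\Lambda^{\gamma/2})$.

Since $\log(K^2\Lambda^{\gamma/2}/(\omega\delta))=O(K)$, truncation at degree $O(K^2)$ changes $P$ by at most $\omega\delta/8$ on $[0,1]$. This truncation is the required $p$, because $w+\lambda\le2$. ∎

### 3.2 Extracting a polynomial from an algorithm

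Our hard instances have $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, with real entries in $[-1,1]$, and $b=n^{-1/2}(1,\dots,1)$. Their block-encodings use one ancilla qubit:

$$U=\bigoplus_{k=1}^nV(\sigma_k,\zeta_k),\qquad V(z,\zeta)=\begin{pmatrix}z&\zeta\sqrt{1-z^2}\\ \zeta\sqrt{1-z^2}&-\zeta^2z\end{pmatrix},\qquad|\zeta_k|=1. \tag{6}$$

The unitary $U$ encodes both $A$ and $A^T$ exactly. Its inverse is obtained by replacing each $\zeta_k$ by $1/\zeta_k$.

Consider a circuit with $T$ controlled calls, of which $T_{\rm inv}$ are to $U^{-1}$ and the rest to $U$. An unmatched algorithm gives such a circuit with $T_{\rm inv}=0$. Defer all measurements. Let $\Psi_t$ be the state before call $t$, and let $\Psi$ be the final state.

Let $\Pi_k$ project onto the states in which the query control is on and the query index is $k$. Put

$$m_k=\sum_t\|\Pi_k\Psi_t\|^2,\qquad\text{so that}\qquad\sum_km_k\le T.$$

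Write the successful branch of $\Psi$ as $\sum_k|k\rangle\otimes\psi_k$, with the output register first.

Draw the pairs $X_k=(\sigma_k,\zeta_k)$ independently, with $\sigma_k$ distributed according to a probability measure $\mu$ and $\zeta_k$ independent and uniform. Replace $X_k$ by variables $(z,\zeta)$, and define $F_k(z)$ as the coefficient of $\zeta^0$ in $\psi_k$.

Every term contributing to this coefficient contains an even number of off-diagonal entries of block $k$. Hence $F_k$ is a polynomial of degree at most $T$, whose coefficients depend on the other pairs. We regard $F=(F_1,\dots,F_n)$ as a polynomial with values in a Hilbert space, with norm

$$\|F(z)\|^2=\sum_k\mathbb E\|F_k(z)\|^2.$$

**Lemma 4 (Coefficient bound).** *If $T_{\rm inv}=0$, then $\|F-F(0)\|_2^2\le4T$.*

*Proof.* Fix the input and an index $k$. Only non-negative powers of $\zeta$ occur, so the constant coefficient is obtained by setting $\zeta=0$. This replaces block $k$ by $\operatorname{diag}(z,0)$. Let $\varphi(z)$ be the resulting final vector. Then $F_k(z)$ is a component of $\varphi(z)$, and $\|\varphi(z)\|\le1$ for every *complex* $z$ with $|z|\le1$. Parseval's identity gives

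$$\|F_k-F_k(0)\|_2^2\le1-\|\varphi(0)\|^2.$$

In the run with $z=0$, every call deletes the range of $\Pi_k$. If $\varphi_t$ is the vector before call $t$ in this run, then

$$1-\|\varphi(0)\|^2=\sum_t\|\Pi_k\varphi_t\|^2.$$

Let $\Delta_t=\varphi_t-\Psi_t$. Up to a unitary, a call maps $\Delta_t$ to $(I-\Pi_k)\Delta_t-\Pi_k\Psi_t$. Thus

$$\|\Delta_{t+1}\|^2=\|\Delta_t\|^2-\|\Pi_k\Delta_t\|^2+\|\Pi_k\Psi_t\|^2.$$

Summing over $t$ and using $\Delta_1=0$ gives $\sum_t\|\Pi_k\Delta_t\|^2\le m_k$. By the triangle inequality, $\sum_t\|\Pi_k\varphi_t\|^2\le4m_k$. Now sum over $k$ and take expectations. ∎

**Lemma 5 (Growth with inverse calls).** *For any $T_{\rm inv}$ and $|z|\le1/2$, we have $\|F(z)\|\le1+2T\cdot13^{T_{\rm inv}}$.*

*Proof.* Compute the coefficient of $\zeta^0$ by averaging over the circle $|\zeta|=1/4$. Splitting $V$ into its diagonal and off-diagonal parts gives

$$\|V(z,\zeta)\|\le\tfrac12+\tfrac{\sqrt5}8<1,\qquad\|V(z,1/\zeta)\|\le8+2\sqrt5<13.$$

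Replace block $k$ in the calls one at a time, starting from the last. The replacement at call $t$ changes the final vector by at most $2\cdot13^{T_{\rm inv}}\|\Pi_k\Psi_t\|$. Therefore

$$\|F_k(z)\|\le\|\psi_k\|+2\cdot13^{T_{\rm inv}}\sqrt{Tm_k}.$$

Take the Euclidean norm over $k$, using $\sum_k\|\psi_k\|^2\le1$. ∎

The next lemma connects $F$ to the function that the algorithm applies. The final workspace may depend on the whole input, but it is almost independent of a typical single pair $X_k$.

**Lemma 6 (Testing the output).** *Let $f$ be real, bounded and nowhere zero on a set of full $\mu$-measure. Suppose the circuit prepares the normalization of $f(A)b$ to accuracy $\delta$ whenever all $\sigma_k$ lie in that set. If $h$ is real, $\|h\|_\mu=1$ and $|h|\le H$, then*

$$\frac{\int hf\,d\mu}{\|f\|_\mu}\le\delta+\sqrt{\frac32}\,\Big\|\int hF\,d\mu\Big\|+\frac{H\sqrt{3(T+1)}}{n^{1/4}}. \tag{7}$$

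*Proof.* Put $x=f(A)b$, $v_k=h(\sigma_k)/\sqrt n$, $J=\sum_kv_k\psi_k$ and $M^2=\mathbb E\|J\|^2$. Apply $\langle v|\otimes I$ to (3). Since the success probability is at least $2/3$,

$$\langle v,x\rangle\le\|x\|\big(\delta\|v\|+\sqrt{3/2}\,\|J\|\big).$$

Taking expectations and using Cauchy–Schwarz yields

$$\int hf\,d\mu\le\|f\|_\mu\big(\delta+\sqrt{3/2}\,M\big). \tag{8}$$

It remains to bound $M$. Let a superscript $(k)$ indicate that $X_k$ has been independently resampled. The hybrid argument gives $\|\Psi-\Psi^{(k)}\|\le2\sqrt{Tm_k}$. Also, $\|v\|\le H$ and $\|v-v^{(k)}\|\le2H/\sqrt n$. Consequently,

$$\Big(\sum_k\|J-J^{(k)}\|^2\Big)^{1/2}\le2H(T+1).$$

In the identity $M^2=\sum_k\mathbb E\,v_k\langle J,\psi_k\rangle$, replace $J$ by $J^{(k)}$ in the $k$th term. The total change is at most $2H^2(T+1)/\sqrt n$.

Since $J^{(k)}$ does not depend on $X_k$, we can now average over $X_k$ first. The modified sum has absolute value

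$$\Big|\frac1{\sqrt n}\sum_k\mathbb E\Big\langle J^{(k)},\int hF_k\,d\mu\Big\rangle\Big|\le M\,\Big\|\int hF\,d\mu\Big\|,$$

because each $J^{(k)}$ has the same distribution as $J$. Solving the resulting quadratic inequality gives

$$M\le\Big\|\int hF\,d\mu\Big\|+\frac{H\sqrt{2(T+1)}}{n^{1/4}}.$$

Substitute this in (8). ∎

**Corollary 7 (Polynomial method for unmatched access).** *Let $\mu$ have finite support, on which $f$ is real and nowhere zero. Suppose that, for arbitrarily large $n$, $T$ unmatched calls prepare the normalization of $f(A)b$ to accuracy $\delta$ on the above instances. Then there is a real polynomial $p$ of degree at most $T$ with*

$$\big\|p-f/\|f\|_\mu\big\|_\mu\le\delta,\qquad\sum_{j\ge1}p_j^2\le6T.$$

*Proof.* The functions within $\delta$ of a polynomial satisfying the degree and coefficient bounds form a closed convex set. If $f/\|f\|_\mu$ lies outside it, there is a separating function $h$ with $\|h\|_\mu=1$. The constant coefficient is unrestricted, so $\int h\,d\mu=0$, and

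$$\frac{\int hf\,d\mu}{\|f\|_\mu}>\delta+\sqrt{6T}\,\Big(\sum_{j=1}^T\Big|\int h(z)z^j\,d\mu\Big|^2\Big)^{1/2}.$$

For large $n$, this contradicts (7), by Lemma 4 and Cauchy–Schwarz. ∎

### 3.3 An interpolation formula

The following formula supplies the measure $\mu$ and the test function $h$ for regression. It is proved in Appendix A.

**Lemma 8 (Alternating interpolation).** *For $\tau>0$ and $j\in\mathbb Z$, put*

$$y_j=\frac{\pi j}{\tau},\qquad q_j=\frac{\omega\tanh(\omega\tau)\cos^2\omega\,\operatorname{sech}^2y_j}{\tau(y_j^2+\omega^2)},\qquad \mathcal I(g)=\sum_j(-1)^jq_j\,g(W(y_j)).$$

*Then $\sum_jq_j\le1$. For every polynomial $g$ with coefficients in a Hilbert space,*

$$\Big\|\mathcal I(g)-\frac{g(-\lambda)}{\cosh(\omega\tau)}\Big\|\le\epsilon_\tau\|g\|_2,\qquad\text{where}\quad\epsilon_\tau=\frac4{\gamma\sinh(\pi\tau/4)}.$$

## 4 Quantum Least Squares with Unmatched Block-Encodings

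We first treat ordinary least squares and ridge regression, then general penalties, and finally algorithms that have some inverse calls.

### 4.1 Ordinary least squares and ridge regression

**Theorem 9 (Upper bound).** *Given $\beta\le\|x\|$, the problem $\mathrm{LS}(s,\lambda)$ can be solved to accuracy $\delta$ with*

$$O\big(K^6\beta^{-2}\Lambda^{\gamma(s,\lambda)}\big)$$

*unmatched calls. Each call may have its own error, up to $\varepsilon=c\,\omega\delta\beta K^{-4}\Lambda^{-\gamma/2}$.*

*Proof.* Take $p$ from Lemma 3. Both $x$ and $p(A^TA)A^Tb$ lie in the span of the right singular vectors with non-zero singular values. In that basis, the lemma gives

$$\|p(A^TA)A^Tb-x\|\le\delta(1-\omega/4)\|x\|.$$

Apply Lemma 2. The errors in the calls contribute at most $\omega\delta\beta/4$, so $\|\widetilde x-x\|\le\delta\|x\|$. Every successful attempt therefore has the required accuracy.

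An attempt uses $O(K^2)$ calls and succeeds with probability at least $\beta^2/(4\|p\|_1^2)$. It suffices to make $O(K^4\beta^{-2}\Lambda^\gamma)$ attempts. ∎

If $s>0$ and $b$ lies in the column space of $A$, we may take $\beta=s/2$.

For the converse, we show that a correct algorithm produces a polynomial with large coefficients. The scaling factor $\theta$ will be needed in Section 4.3.

**Lemma 10 (Regression requires large coefficients).** *Let $s>0$, $\theta\in\{1,1/2\}$ and $n\ge C(T+1)^2\delta^{-4}s^{-12}$. Suppose a circuit solves $\mathrm{LS}(\theta s,\theta^2\lambda)$ to accuracy $\delta$ with the oracles (6). Then, for a suitable $\mu$, the odd part $G$ of $z\mapsto F(\theta z)$ satisfies*

$$s+\|G\|_2\ge c\,s(1-\lambda)\Lambda^{\gamma(s,\lambda)/2}.$$

*Proof.* Use Lemma 8 with the parameters $(s,\lambda)$ and $\tau=K-1$. Put $r_j=\sqrt{W(y_j)}\in[s,1)$ and $Q=\sum_jq_j\le1$.

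Define $f$ by $f(\theta r)=r/(r^2+\lambda)$. The solution of $\mathrm{LS}(\theta s,\theta^2\lambda)$ is proportional to $f(A)b$, and $s/2\le|f(\theta r_j)|\le1/s$.

For each $j$, give each of the points $\pm\theta r_j$ a mass proportional to $q_j/f(\theta r_j)^2$. Let $\mu$ be the resulting probability measure. At these two points, set

$$h=(-1)^jf/\|f\|_\mu.$$

This is consistent, since $r_j$ determines $|j|$. We have $\|h\|_\mu=1$ and $|h|\le2/s^2$.

Since $G$ is odd,

$$g(w)=(w+\lambda)\frac{G(\sqrt w)}{\sqrt w}$$

is a polynomial. It satisfies $g(-\lambda)=0$ and $\|g\|_2\le2\|G\|_2$. Substituting the definitions gives

$$\frac{\int hf\,d\mu}{\|f\|_\mu}=\frac{\mathcal I(1)}Q,\qquad \int hF\,d\mu=\frac{\|f\|_\mu}Q\,\mathcal I(g).$$

Because $\omega\ge\arctan s\ge s/2$, our assumption on $n$ makes the last term of (7) at most $\omega\delta/5$. Multiply (7) by $Q$, and apply Lemma 8 to the polynomials $1$ and $g$. Using $Q\le1$ and $\|f\|_\mu\le1/s$, we obtain

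$$\operatorname{sech}(\omega\tau)-\epsilon_\tau\le\delta+\frac{\sqrt6}{s}\epsilon_\tau\|G\|_2+\frac{\omega\delta}5.$$

By (5), $\operatorname{sech}(\omega\tau)\ge\delta+2\omega\delta/5$. Hence

$$1+\frac{\sqrt6}s\|G\|_2\ge\frac{\omega\gamma}{20}\,\delta\sinh\frac{\pi(K-1)}4\ge c\,\omega\gamma\Lambda^{\gamma/2},$$

where the last step uses (4) and $K>5/3$. Finally,

$$\omega\gamma=\frac\pi2-2\omega\ge\cos2\omega=\frac{(1-s^2)(1-\lambda)}{(1+s^2)(1+\lambda)}\ge\frac3{10}(1-\lambda).\qquad∎$$

**Theorem 11 (Lower bound).** *Let $s>0$. In dimension $n\ge C\Lambda^{2\gamma}\delta^{-4}s^{-12}$, every algorithm that solves $\mathrm{LS}(s,\lambda)$ to accuracy $\delta$ with $T$ unmatched calls satisfies*

$$T+1\ge c\,s^2(1-\lambda)^2\Lambda^{\gamma(s,\lambda)}.$$

*This holds even for invertible diagonal $A$ and uniform $b$.*

*Proof.* We may assume $T+1\le\Lambda^\gamma$, since otherwise the claim is immediate. Answer every call with the unitary (6), and apply Lemma 10 with $\theta=1$. The odd part $G$ has no constant term, so Lemma 4 gives $\|G\|_2\le2\sqrt T$. Square the resulting inequality. ∎

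The hard instances need only $O(K+\log(1/s))$ qubits. If $\lambda<s^2$, they also satisfy $\mathcal S\le\lambda/(s^2+\lambda)<1/2$. The exponential lower bound thus applies within the assumptions of [CMP23] on the data.

We next remove the assumption on the small singular values.

**Corollary 12 (Threshold for ridge regression).** *Let $A$ be any matrix with $\|A\|\le1$.*

1. *For $\lambda\ge1$, ridge regression can be solved with $O(\beta^{-2}\log^3(1/\delta))$ unmatched calls.*
2. *For fixed $0<\lambda<1$, under the promise $\mathcal S<1/2$, its worst-case complexity over all dimensions is*
$$(1/\delta)^{\frac{\pi}{2\arctan\sqrt\lambda}-2+o(1)}\qquad\text{as }\delta\to0.$$

*Proof.* For the first part, let $D=\lceil\log_2(1/\delta)\rceil$ and

$$p(w)=\sum_{j<D}\frac{(1-w)^j}{(1+\lambda)^{j+1}}.$$

Then $\|p\|_1\le D$, and $1-(w+\lambda)p(w)=((1-w)/(1+\lambda))^D$ lies in $[0,\delta]$ for $w\in[0,1]$. Apply Lemma 2 and repeat as in Theorem 9.

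For the second part, the upper bound is Theorem 9 with $s=0$ and $\beta=1/2$. For the lower bound, fix $s>0$ and $t\in((1+\lambda)/2,1)$. Extend an instance from Theorem 11 to

$$A'=A\oplus1,\qquad b'=(\sqrt{1-t}\,b,\sqrt t).$$

A call to $A'$ uses one controlled call to $A$. The new instance has $\mathcal S\le1-t/(1+\lambda)<1/2$, and its solution is $(\sqrt{1-t}\,x,\sqrt t/(1+\lambda))$.

Since $\|x\|\ge s/2$, the first summand carries at least a fraction $\nu=\nu(s,\lambda,t)>0$ of the squared norm. By (3), projecting onto it succeeds with probability at least $(\sqrt\nu-\delta)^2$ for small $\delta$, and gives $|x\rangle$ to accuracy $\delta/\sqrt\nu$.

A number of repetitions independent of $\delta$ therefore solves the original instance. Theorem 11 gives a lower bound $\Omega_{s,\lambda}(\delta^{-\gamma(s,\lambda)})$. Now let $s\to0$. ∎

### 4.2 General $\ell_2$-regularization

Suppose that $\|A\|,\|L\|\le1$ and $L^TL\succeq\kappa_L^{-2}I$. For any $\lambda>0$, put $\kappa=\kappa_L\sqrt{1+1/\lambda}$. When both norms equal one, this is within a factor $\sqrt2$ of the modified condition number of [CMP23].

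**Theorem 13 (General penalty matrices).** *Let $\kappa\ge2$. There are exponents $\gamma_\pm=\pi\kappa/2-2+O(1/\kappa)$ for which the following hold, given unmatched access to $A$ and $L$.*

1. *The state (1) can be prepared to accuracy $\delta$ with $O\big((\kappa\log(1/\delta))^6\beta^{-2}\Lambda^{\gamma_+}\big)$ calls.*
2. *In sufficiently large dimension, every $T$-call algorithm has $T+1\ge c\,\kappa^{-4}\Lambda^{\gamma_-}$, even if $\|x\|\ge1/(2\kappa^2(1+\lambda))$.*

*Proof.* For the upper bound, we use the augmented matrix of [CMP23], normalized as

$$B=\frac1{\sqrt{1+\lambda}}\begin{pmatrix}A\\ \sqrt\lambda L\end{pmatrix}.$$

To encode $B$, prepare a qubit in the state $(|0\rangle+\sqrt\lambda|1\rangle)/\sqrt{1+\lambda}$ and use it to select $A$ or $L$. To encode $B^T$, use that qubit to select $A^T$ or $L^T$, and then flag its projection onto the same state. Neither construction inverts an oracle.

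The singular values of $B$ lie in $[1/\kappa,1]$, and $B^+(b,0)=\sqrt{1+\lambda}\,x$. Theorem 9 therefore applies with $\gamma_+=\gamma(1/\kappa,0)$.

For the lower bound, let $(A_0,b_0)$ be an instance from Theorem 11 with $s=\kappa^{-2}$ and ridge parameter $\lambda_0=1/(\kappa^2-1)\le1/3$. Set

$$A=\begin{pmatrix}A_0\\0\end{pmatrix},\qquad L=\begin{pmatrix}\sqrt{1-\kappa_L^{-2}}\,A_0\\ \kappa_L^{-1}I\end{pmatrix},\qquad b=\begin{pmatrix}b_0\\0\end{pmatrix}.$$

These matrices satisfy the hypotheses. By the selection construction above, a call to either of them or to a transpose uses one unmatched call to $A_0$. Furthermore,

$$A^TA+\lambda L^TL=(1+\lambda-\lambda\kappa_L^{-2})(A_0^2+\lambda_0I).$$

Thus $x$ is proportional to the ridge solution for $(A_0,b_0)$, and $\|x\|\ge s/(2(1+\lambda))$. Theorem 11 applies with $\gamma_-=\gamma(\kappa^{-2},\lambda_0)$.

In both cases, (2) gives $\omega=\kappa^{-1}(1+O(\kappa^{-2}))$. This proves the expansion of $\gamma_\pm$. ∎

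Weighted and generalized least squares contain this problem as a special case, so they inherit the lower bound.

### 4.3 Least squares with few inverse calls

We now return to the usual model, with one fixed block-encoding and its exact inverse, and count inverse calls separately.

**Theorem 14 (Inverse calls are necessary).** *Let $\kappa\ge40$ and $0\le\lambda\le\kappa^{-2}$. In a suitable dimension $n$ with $\log n=O(\kappa\log(1/\delta))$, every circuit solving $\mathrm{LS}(1/\kappa,\lambda)$ to accuracy $\delta$ satisfies*

$$13^{T_{\rm inv}}(T+1)\ge c\,\kappa^{-1}\Lambda^{\kappa/4}.$$

*In particular, $T_{\rm inv}+\log(T+1)=\Omega(\kappa\log(1/\delta))$ for large $\kappa$.*

*Proof.* We may assume $T+1\le\Lambda^{\kappa/4}$. Take $n$ to be the least power of two above $C\Lambda^{\kappa/2}\delta^{-4}\kappa^{12}$. Apply Lemma 10 with $\theta=1/2$ and the parameters $(2/\kappa,4\lambda)$. For these parameters $\omega\le\sqrt8/\kappa$, so

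$$\gamma\ge\frac{\pi\kappa}{2\sqrt8}-2\ge\frac\kappa2.$$

On the other hand, Parseval's identity and Lemma 5 give

$$\|G\|_2\le\max_{|z|=1/2}\|F(z)\|\le1+2T\cdot13^{T_{\rm inv}}.$$

Comparing this with Lemma 10 proves the claim. ∎

For linear systems, this matches the $O(\kappa\log(1/\delta))$ upper bound of [CAS+22]. Even $\exp(o(\kappa\log(1/\delta)))$ free forward calls can save only a constant factor in the number of inverse calls.

## 5 Future Directions

For general penalties, the exponents in Theorem 13 differ by $O(1/\kappa)$. The exact exponent for fixed $\lambda$ and $\kappa_L$ remains open. Our hard instances have commuting $A^TA$ and $L^TL$, and we do not know whether noncommuting pairs are harder. We have also not optimized the polynomial factors separating Theorems 9 and 11.

Theorem 14 shows that each inverse call lowers the exponential bound by at most a constant factor. It would be interesting to determine the exact tradeoff between the two kinds of call.

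Finally, generalized least squares has a third matrix oracle, for the noise covariance. One can ask for the exact cost when only this oracle is unmatched. Corollary 7 provides a starting point for that question, and for the corresponding questions about singular value discrimination and fractional matrix powers.

## A The Interpolation Formula

*Proof of Lemma 8.* The partial fraction expansion of $\coth$ gives

$$\sum_{j\in\mathbb Z}\frac1{y_j^2+\omega^2}=\frac\tau\omega\coth(\omega\tau).$$

Since $\cos^2\omega\operatorname{sech}^2y_j\le1$, it follows that $\sum_jq_j\le1$.

Now integrate

$$\frac{g(W(y))\operatorname{sech}^2y}{(y^2+\omega^2)\sin(\tau y)}$$

around the rectangle with sides $\operatorname{Im}y=\pm\pi/4$ and $\operatorname{Re}y=\pm(m+\frac12)\pi/\tau$. On the closed strip, $W$ is analytic and $|W|\le1$. On the vertical sides, $|\sin(\tau y)|\ge1$, so their contribution vanishes as $m\to\infty$.

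The residue at $y_j$ is

$$\frac{(-1)^jg(W(y_j))\operatorname{sech}^2y_j}{\tau(y_j^2+\omega^2)},$$

and the residue at each of $\pm i\omega$ is

$$-\frac{g(-\lambda)}{2\omega\cos^2\omega\,\sinh(\omega\tau)}.$$

The sum of all residues, multiplied by $\omega\tanh(\omega\tau)\cos^2\omega\le\omega$, is therefore $\mathcal I(g)-g(-\lambda)/\cosh(\omega\tau)$.

On the horizontal lines,

$$|\sin(\tau y)|\ge\sinh(\pi\tau/4),\qquad |y^2+\omega^2|\ge\frac\pi4\Big(\frac\pi4-\omega\Big)=\frac{\pi\omega\gamma}8.$$

The substitution $\xi=\tanh y$ maps these lines onto the two open halves of the unit circle, with $|d\xi|=|\operatorname{sech}^2y|\,|dy|$.

If $\xi$ is uniform on the circle, then so is $\xi^2$. The point $u^{-1}(\xi^2)$ is then distributed according to the Poisson kernel at $s^2$, whose density is at most $(1+s^2)/(1-s^2)\le5/3$. By Cauchy–Schwarz and Parseval's identity,

$$\frac1{2\pi}\int_{\operatorname{Im}y=\pm\pi/4}\|g(W(y))\|\,|\operatorname{sech}^2y|\,|dy|\le\sqrt{5/3}\,\|g\|_2.$$

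Combining these estimates gives

$$\Big\|\mathcal I(g)-\frac{g(-\lambda)}{\cosh(\omega\tau)}\Big\|\le\frac{8\sqrt{5/3}}{\pi\gamma\sinh(\pi\tau/4)}\,\|g\|_2\le\epsilon_\tau\|g\|_2.\qquad∎$$
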